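# Universal One-Bit Model-Inversion Attacks from a Telescoping Sum

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main result of Wu, Fredrikson, Jha and Naughton on model-inversion (MI) attacks says that one-bit channels between the layers of a model can leak any prescribed Boolean function of the input. Their proof builds a communication protocol whose players may stop early, and converts it into an attack that inspects an inner layer. We give a direct proof consisting of one telescoping sum. It needs no stopping, no inspection and no conversion, and it uses the same number of players. It therefore also answers their question of whether early stopping can be avoided. We show that the number of players is optimal up to a constant factor. For their black-box theorem on stable influence, we replace a four-case analysis by one expectation.**

## I. Introduction

A released machine-learning model can help an adversary who knows part of a record to infer the rest. Fredrikson et al. demonstrated such *model-inversion* (MI) attacks on a dosing model [1], and showed that intermediate confidence values make them more effective [2]. Wu, Fredrikson, Jha and Naughton [3] then formulated the attacks as games. Later work related attribute inference to overfitting [4] and systematized privacy games [5].

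This paper revisits the theorem that Wu et al. call their main result [3, Theorem 5]. The layers of a model alternately read two $n$-bit strings $x$ and $y$, and each passes one bit to the next. The theorem states that for every Boolean function $\tau(x,y)$, some model with $O(2^n)$ layers lets an adversary holding only one of the strings compute $\tau$ on all inputs.

The proof in [3], the only one we know of, searches for $x$. One pair of players is assigned to each candidate value. The pair that finds a match evaluates $\tau$ and halts the protocol with a separate stopping bit. Halting is needed because a later player could not tell an answer from a request to continue. The argument therefore introduces games with early stopping, attacks with early inspection, and a lemma passing between them.

We observe that nobody needs to learn when the match occurs. Number the strings $1,\dots,N$, where $N=2^n$, and put $\tau(N+1,y)=0$. Then

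$$\tau(x,y)=\bigoplus_{j=x}^{N}\bigl(\tau(j,y)\oplus\tau(j+1,y)\bigr). \tag{1}$$

The terms depend only on $y$, and the starting point depends only on $x$. So the layers reading $y$ can add the terms to a running sum, while the layers reading $x$ hold that sum at zero until the starting point. This is the entire argument.

Our results are the following:

- We prove the main result of [3] from (1), with no loss in any parameter. The adversary sees only the output of the model, which gives a positive answer to [3, Question 4].
- We show that the construction is optimal within a factor of two for inner product, a case raised in [3, Example 5]. A counting argument shows that $\Omega(2^n)$ players can be necessary even with early stopping, answering [3, Question 3].
- We give a short proof of the stable-influence formula for black-box attacks [3, Theorem 2].

The three proofs are independent, and none uses a result of [3]. Section II defines the attacks and Section III fixes notation. Section IV treats the black-box formula. Section V contains the main theorem and its proof, and depends only on Definition 2. Section VI discusses related models of computation. The two secondary theorems are proved in the appendix.

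## II. Formalizing MI Attacks

Both games in this section are due to Wu et al. [3, Definitions 10–14].

### A. Black-Box MI

Let $0\le\rho\le1$ and $x\in\{-1,1\}^n$. Write $z\sim N_\rho(x)$ if $z$ is obtained by flipping each coordinate of $x$ independently with probability $(1-\rho)/2$. Write $z_{-i}$ for $z$ with coordinate $i$ deleted.

**Definition 1** (Black-Box Attack with Noise)**.** *Fix $h:\{-1,1\}^n\to\{-1,1\}$ and a coordinate $i$. Draw $x$ uniformly and $z\sim N_\rho(x)$. The adversary receives $z_{-i}$ and $h(x)$, may query $h$, and outputs $b\in\{-1,1\}$. Its gain is $\Pr[b=x_i]$.*

### B. White-Box MI

**Definition 2** (Alternating MI Attack with 1-Bit Messages)**.** *Let $k\ge3$. An attack with $k$ players is a sequence of $\{0,1\}$-valued functions $h_1,\dots,h_k$. On inputs $x,y\in\{0,1\}^n$ they produce the bits $m_1=h_1(x)$ and, for $2\le t\le k$,*

$$m_t=\begin{cases}h_t(x,m_{t-1})&t\text{ odd},\\ h_t(y,m_{t-1})&t\text{ even}.\end{cases}$$

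*The first $k-1$ players are the layers of the model, and the last is the adversary. The attack computes $\tau$ everywhere if $m_k=\tau(x,y)$ for all $x,y$.*

Wu et al. also consider two relaxations. With *early inspection*, the adversary may choose one of $m_1,\dots,m_{k-1}$ to read. With *early stopping*, any player may halt and declare its bit to be the output. An attack as in Definition 2 is valid under both: the adversary chooses $m_{k-1}$, and nobody halts early.

Players may also be given private coins. In that case, computing $\tau$ everywhere means being correct with probability one on each input.

## III. Preliminaries

The black-box result uses standard notation from Boolean analysis [6]. Let $x^{i\to a}$ denote $x$ with coordinate $i$ set to $a$, and put

$$\mathrm D_ih(x)=\frac{h(x^{i\to1})-h(x^{i\to-1})}2,\qquad \mathrm E_ih(x)=\frac{h(x^{i\to1})+h(x^{i\to-1})}2.$$

Neither function depends on $x_i$, and substituting $x_i=\pm1$ shows that

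$$h(x)=\mathrm E_ih(x)+x_i\,\mathrm D_ih(x). \tag{2}$$

**Definition 3** (Stable Influence)**.** *With $x$ uniform and $z\sim N_\rho(x)$, set $\mathbf{Inf}^{(\rho)}_i[h]=\mathbb E[\mathrm D_ih(x)\,\mathrm D_ih(z)]$.*

## IV. Black-Box MI Attacks

The adversary of [3, Algorithm 2] queries $h$ at both completions of $z_{-i}$. If the answers differ, it outputs the unique $b$ with $h(z^{i\to b})=h(x)$. If they agree, it outputs $b=1$.

**Theorem 1** ([3, Theorem 2])**.** *For all $h$, $i$ and $\rho\in[0,1]$, this adversary has gain $\frac12+\frac12\mathbf{Inf}_i^{(\rho)}[h]$.*

The original proof conditions on four events determined by $\mathrm D_ih(x)$ and $\mathrm D_ih(z)$. We instead write the guess as an affine function of $x_i$. Its slope is $\mathrm D_ih(x)\,\mathrm D_ih(z)$, so the theorem follows by taking one expectation (see the appendix).

## V. White-Box MI Attacks

### A. On the Power of Alternating MI Attacks

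**Construction 1** (Running Sum)**.** *Let $\tau:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$. Identify $\{0,1\}^n$ with $\{1,\dots,N\}$, where $N=2^n$, and put $\tau(N+1,y)=0$. For $j=1,\dots,N$, define*

$$h_{2j-1}(x,m)=\begin{cases}0&j\le x,\\ m&j>x,\end{cases}\qquad\qquad h_{2j}(y,m)=m\oplus\tau(j,y)\oplus\tau(j+1,y).$$

*The function $h_1$ is identically zero, so it needs no incoming bit.*

**Theorem 2** (Main Theorem)**.** *For every $n\ge1$ and every $\tau:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$, there are a model with $2^{n+1}-1$ layers and a deterministic alternating MI attack on it, with 1-bit messages, that computes $\tau$ everywhere. The attack uses neither early inspection nor early stopping.*

*Proof.* Run Construction 1 on $(x,y)$. Player $2x-1$ sends $0$, and every later odd player forwards the bit it receives. Hence

$$m_{2N}=\bigoplus_{j=x}^{N}\bigl(\tau(j,y)\oplus\tau(j+1,y)\bigr)=\tau(x,y)\oplus\tau(N+1,y)=\tau(x,y).\qquad\square$$

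Theorem 2 contains [3, Theorem 5]. Counting the adversary, there are $2^{n+1}$ players, so it also contains the protocol form of that result [3, Theorem 4]. Since nobody stops early, Construction 1 is the protocol requested in [3, Question 4].

**Example 1.** Let $\mathrm{IP}(x,y)=\bigoplus_i x_iy_i$. Wu et al. use the case $n=2$ to illustrate the difficulty of keeping partial results in one bit. Order the values of $x$ as $00,01,10,11$. The four even players then add

$$y_2,\qquad y_1\oplus y_2,\qquad y_2,\qquad y_1\oplus y_2.$$

The sums starting at the first, second, third and fourth terms are $0$, $y_2$, $y_1$ and $y_1\oplus y_2$. These are the four required inner products.

**Remark 1** (On Early Inspection)**.** If only the early-inspection statement is wanted, even the sum can be dropped. Among $2N-1$ layers, let layer $2j-1$ output $\tau(x,j)$ and let the even layers output $0$. The adversary holds $y$, inspects layer $2y-1$, and reads off $\tau(x,y)$. Theorem 2 shows that the leakage does not depend on this freedom to choose a layer.

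### B. On the Number of Players

The exponential length of Construction 1 cannot be avoided.

**Theorem 3.** *Consider alternating attacks with 1-bit messages and $k$ players.*

1. *Without early inspection or stopping, computing $\tau$ everywhere requires $k$ to be at least the real rank of the matrix $\bigl((-1)^{\tau(x,y)}\bigr)_{x,y}$. In particular, $\mathrm{IP}$ requires $k\ge2^n$.*
2. *With early stopping, there is a function $\tau$ that requires $k\ge2^{n-2}$.*

Theorems 2 and 3 place the optimal number of players for inner product between $2^n$ and $2^{n+1}$. We leave the constant open.

**Question 1.** *Can every $\tau$ be computed as in Definition 2 with $(1+o(1))2^n$ players?*

## VI. Connections with Other Models of Computation

**Connection with the Universal-1 Protocol.** From [3, Construction 1] we keep the idea of assigning one pair of players to each value of $x$. That proof is also short, and what we remove is its supporting machinery. There, an even player has three possible reports: "continue," "the answer is 0," and "the answer is 1." The third possibility is what calls for a stopping bit, for the two relaxed games, and for the translation between them [3, Lemma 6]. In Construction 1 the bit is always a partial sum, so none of these is needed.

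**Connection with Width-Two Branching Programs.** A map from one bit to one bit either resets, keeps or flips its argument. The result of a sequence of such maps is therefore determined by the last reset and the parity of the later flips. This observation is classical. It appears in the study of width-two branching programs by Borodin, Dolev, Fich and Paul [7] (see also [8]), and in Ogihara's work on computation through one-bit bottlenecks [9]. Our step is to let $x$ position the last reset and to choose the flips by (1). This is possible because a layer may read all of $x$ or all of $y$, whereas a node of an ordinary branching program reads one variable.

**Connection with Memoryless Communication.** Brody et al. [10], Papakonstantinou, Scheder and Song [11], and Arunachalam and Podder [12] study two-party protocols with little or no memory between rounds. Their protocols may halt at a time that depends on the input. The fully memoryless players of [12] also do not know the round number, and one-bit messages do not suffice for most functions. In Definition 2 each layer knows its position, which supplies the index $j$ in (1).

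## References

[1] M. Fredrikson, E. Lantz, S. Jha, S. Lin, D. Page, and T. Ristenpart, "Privacy in pharmacogenetics: An end-to-end case study of personalized warfarin dosing," in *USENIX Security*, 2014.

[2] M. Fredrikson, S. Jha, and T. Ristenpart, "Model inversion attacks that exploit confidence information and basic countermeasures," in *ACM CCS*, 2015.

[3] X. Wu, M. Fredrikson, S. Jha, and J. F. Naughton, "A methodology for formalizing model-inversion attacks," in *IEEE CSF*, 2016. Statement numbers refer to the version titled "A Methodology for Modeling Model-Inversion Attacks."

[4] S. Yeom, I. Giacomelli, M. Fredrikson, and S. Jha, "Privacy risk in machine learning: Analyzing the connection to overfitting," in *IEEE CSF*, 2018. arXiv:1709.01604.

[5] A. Salem, G. Cherubin, D. Evans, B. Köpf, A. Paverd, A. Suri, S. Tople, and S. Zanella-Béguelin, "SoK: Let the privacy games begin! A unified treatment of data inference privacy in machine learning," in *IEEE Symposium on Security and Privacy*, 2023.

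[6] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[7] A. Borodin, D. Dolev, F. E. Fich, and W. Paul, "Bounds for width two branching programs," *SIAM J. Comput.*, vol. 15, no. 2, pp. 549–560, 1986.

[8] N. H. Bshouty, C. Tamon, and D. K. Wilson, "On learning width two branching programs," in *COLT*, 1996.

[9] M. Ogihara, "On serializable languages," *Int. J. Found. Comput. Sci.*, vol. 5, 1994.

[10] J. Brody, S. Chen, P. A. Papakonstantinou, H. Song, and X. Sun, "Space-bounded communication complexity," in *ITCS*, 2013.

[11] P. Papakonstantinou, D. Scheder, and H. Song, "Overlays and limited memory communication," in *IEEE CCC*, 2014.

[12] S. Arunachalam and S. Podder, "Communication memento: Memoryless communication complexity," in *ITCS*, 2021. arXiv:2005.04068.

[13] K. Mehlhorn and E. M. Schmidt, "Las Vegas is better than determinism in VLSI and distributed computing," in *STOC*, 1982.

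[14] C. E. Shannon, "The synthesis of two-terminal switching circuits," *Bell System Technical Journal*, vol. 28, pp. 59–98, 1949.

## Appendix

### Proof of Theorem 1

*Proof.* Write $d=\mathrm D_ih$ and $e=\mathrm E_ih$. The adversary outputs $h(x)d(z)$ if $d(z)=\pm1$, and outputs $1$ if $d(z)=0$. By (2),

$$b=h(x)d(z)+1-d(z)^2=x_i\,d(x)d(z)+\bigl[e(x)d(z)+1-d(z)^2\bigr].$$

The bracket depends only on $(x_{-i},z_{-i})$, which is independent of the uniform sign $x_i$. Therefore

$$2\Pr[b=x_i]-1=\mathbb E[x_ib]=\mathbb E[d(x)d(z)]=\mathbf{Inf}_i^{(\rho)}[h].\qquad\square$$

### Proof of Theorem 3

The two parts adapt the rank method [13] and Shannon's counting argument [14].

*Proof.* There are finitely many inputs, and the attack is correct on each with probability one. Some fixing of the coins is thus correct on all of them, so we may assume that the players are deterministic. Let $N=2^n$.

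(1) Let $M_t$ be the $N\times N$ matrix whose $(x,y)$ entry is $(-1)^{m_t}$. Then $M_1$ has rank one. Every real function on $\{-1,1\}$ is affine, so for odd $t>1$ there are functions $\alpha_t,\beta_t$ with

$$M_t(x,y)=\alpha_t(x)M_{t-1}(x,y)+\beta_t(x).$$

Thus $M_t$ arises from $M_{t-1}$ by scaling rows and adding a matrix of rank at most one. For even $t$ the same holds with columns. Each player raises the rank by at most one, so $\operatorname{rank}M_k\le k$.

For inner product, $\sum_y(-1)^{\mathrm{IP}(x\oplus x',y)}=0$ whenever $x\ne x'$. The $N$ rows of $M_k$ are then nonzero and pairwise orthogonal, so its rank is $N$.

(2) A player is described by a table with at most $2N$ entries, one for each input string and incoming bit. Each entry is one of four actions: send $0$, send $1$, stop with $0$, or stop with $1$. A shorter protocol can be padded with players who are never reached. Protocols with at most $k$ players therefore compute at most $4^{2Nk}=2^{4Nk}$ functions. There are $2^{N^2}$ functions $\tau$, so computing all of them requires $k\ge N/4$. $\square$
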